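# Does More Compute Make Every Transferable Attack Reusable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transferable attack produces inputs that every small defender answers wrongly and cannot tell from natural ones. Suppose that enough compute always buys such an attack on a single input. We ask whether it also buys an attack that sends several inputs at once. For *classification* it does, for every constant batch size and with arbitrarily small loss. The same holds whenever the sets of valid answers come from a tractable class of bounded VC dimension $d$. If one input needs an attacker of size $s^\rho$ against defenders of size $s$, then $q$ inputs need size $s^{\rho^{\Theta(qd)}}$ in the worst case. For *generation*, an attack that almost always succeeds on one input can be limited to one error per batch, whatever the attacker's size. We determine exactly which functions of the batch size occur as the transferability of a task. We also show that, in classification, batches of constant size do not help polynomial-size defenses, whereas batches of any unbounded size can. All results are unconditional.

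## 1 Introduction

A deployed model seldom receives just one adversarial input. When several arrive together, the defender can compare them, adapt to them, or use one to answer another. This matters most when the attacker has more compute than the defender, because each input is then the result of a computation that the defender could not have performed.

Gluch, Goldwasser and Struss (2025), henceforth GGS, study when a computational advantage yields a Transferable Attack (TA). Their definition allows batches of any size, and their theorems are stated for batches of size one. They observe that an attack can be shrunk to a smaller batch by subsampling. We consider the opposite direction.

*Question.* *If more compute always yields a transferable attack on one input, does it always yield a transferable attack on several?*

If the defenders can run the attacker, or the attacker is a mixture of circuits that they can run, then independent repetition works by a hybrid argument. That argument does not apply to a general attacker larger than its opponents. We show that the answer then depends on the structure of the valid answers.

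### 1.1 Model and Definitions

A learning task is a distribution over instances $(\mathcal D,h)$. Here $\mathcal D$ generates natural examples, and $h$ decides which answers are valid. The attacker sends $q$ inputs. The defender sees the whole batch, and then answers and flags each entry. An attack has *transferability* $c$ if every small defender errs on an expected fraction at least $c$ of the entries. It is *undetectable* if every small defender flags it about as often as a natural batch.

The *profile* $c(q)$ of a task is the best transferability at batch size $q$ that undetectable polynomial-size attacks achieve against defenders of each fixed polynomial size.

A task has *answer dimension* at most $d$ if, for each input, the possible sets of valid answers lie in a class of VC dimension at most $d$. The class is *tractable* if consistency with it can be checked efficiently. This dimension concerns sets of *answers*, and places no restriction on the hypothesis class. Every classification task has a tractable class of dimension 1. Scalar regression up to a tolerance has dimension 2, and tasks with at most $k$ valid answers per input have dimension at most $k$.

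### 1.2 Our Results

**Classification: attacks can be reused.**

**Theorem A** (informal version of Corollary 8). *With a tractable answer class of constant dimension $d$, the profile is constant. If single-input attacks against size $s$ have size $s^\rho$, then $q$ inputs can be sent with size $s^{\rho^{O(qd/\gamma^2)}}$, at a loss of $\gamma$ in transferability.*

The main step, Lemma 6, also applies to polynomially large batches. It says that if seeing $q$ attack inputs together improves accuracy by $\gamma$, then $O(qd/\gamma^2)$ inputs suffice to detect the attack. This rate is optimal in all three parameters (Proposition 12).

**Generation: attacks can be single-use.** Subsampling shows that $c(q)$ cannot increase. Padding with natural inputs shows that $q\,c(q)$ cannot decrease. There are no other constraints.

**Theorem B** (informal version of Theorem 10). *Every sequence in $[0,1]$ with these two properties is the profile of a learnable generative task. In particular, some task has $c(q)=1/q$.*

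**The cost of reuse.** The double exponential in Theorem A is necessary.

**Theorem C** (informal version of Theorem 11). *For every $\rho>1$, some tasks have single-input attacks of size $s^\rho$ but require size $s^{\rho^{\Omega(qd)}}$ for $q$ inputs. For binary classification the bound is $s^{\rho^{\Omega(q)}}$.*

**Defenses.** GGS show that, for classification with one input, an Active Adversarial Defense (AAD) can be converted into a static Adversarial Defense (AD). We determine when joint access to a batch adds power.

**Theorem D** (informal version of Theorem 14). *In classification, a polynomial-size defense against all polynomial-size attackers with $q=O(1)$ yields one with $q=1$. For every $q\to\infty$, some classification task has a batch defense but no single-input AD or AAD.*

### 1.3 Discussion and Open Questions

Both hypotheses of Theorem A are needed. The tasks of Theorem B have dimension 1 but are not tractable. Theorem C gives tractable counterexamples as soon as the dimension is unbounded.

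The tasks in our lower bounds come from the probabilistic method. Circuit size is their only scarce resource, since one sample reveals essentially everything that the example oracle offers.

Our bounds on the attacker's size match for fixed $\gamma$. Proposition 12 shows that subsampling cannot improve the dependence on $\gamma$, but an attacker could choose its batch more carefully.

*Open Question.* *Can attacks on classification tasks be reused at polynomial cost with only negligible loss?*

### 1.4 Related Work

**Attacks and defenses as protocols.** The framework is due to Gluch, Turan, Nagarajan and Pokutta (2024), and we use the definitions of GGS. Two ideas of GGS inform our proofs. Their classification defense flags a disagreement between two answers, and our test extends this to two samples of answers. In their generative tasks, valid answers are inputs of a higher level, and Section 5 uses the same device.

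**One sample versus many.** Goldreich and Sudan (1999) construct distributions that become distinguishable with one additional sample. Marcussen, Putterman and Vadhan (2025) characterize the distinguishability of product distributions. These works fix the distributions. Our attacker may choose a new one, and must also preserve a property that cannot be checked efficiently, namely that the defender errs. Combining objects of increasing hardness is known as complexity leveraging (Canetti et al., 2000; Pass and Wee, 2010).

**Transductive defenses.** Goldwasser et al. (2020) use the test batch to decide where to abstain, for hypothesis classes of bounded VC dimension. Chen et al. (2021) separate transductive from inductive robustness under bounded perturbations. We allow arbitrary inputs and hypothesis classes, and bound both parties by circuit size.

## 2 Technical Overview

### 2.1 Reuse via a Ladder and a Ghost Sample

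*Proof sketch of Theorem A.* Choose single-input attacks $A_1,\dots,A_Q$, each of which fools circuits that can run all the earlier ones. A hybrid argument shows that their joint output is undetectable.

It need not be transferable. The output of $A_2$ may reveal a valid answer for the output of $A_1$. No small circuit can recognize this hint, because none can check the answer.

We therefore send a random $q$ of the $Q=qM$ inputs. Fix one target input, and answer it $M$ times, using disjoint groups of the other attack inputs as companions. Then answer it $M$ more times with natural companions. If attack companions help, the first list contains more valid answers than the second.

A test does not know the valid set, but it can look for *any* set in the answer class that separates the two lists. On a natural batch both lists have the same distribution, so the VC theorem rules out a large separation. The second list plays the role of the ghost sample of Vapnik and Chervonenkis (1971).

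### 2.2 Inputs That Answer One Another

*Proof sketch of Theorems B and C.* We build a sequence of secrets, each computable at some circuit size and pseudorandom well below it. Each secret provides a single-input attack. An input made from a more expensive secret contains a valid answer for inputs made from cheaper ones.

With unrestricted answers, the defender can thus resolve all but the most expensive entry of a batch. With $d$ possible answers, an input can accept hints from $\Theta(d)$ levels and still be hard. Sorting inputs into $\Theta(q)$ buckets stretches this to a window of $\Theta(qd)$ levels, and the attacker must pay to leave the window.

## 3 Preliminaries and Definitions

All objects depend on a parameter $n$. Inputs and answers are bit strings, and the polynomial $\ell\ge n$ bounds the length of one example $(x,y)$. The set of valid answers for $x$ is $V_h(x)=\{y:h(x,y)=0\}$.

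Parties are non-uniform circuits with coins and access to examples from $\mathcal D$. Size counts all gates, including input, coin and example bits. One gate may feed several outputs. We suppress the error $2^{-n}$ incurred by implementing uniform choices with coins. Unless stated otherwise, expectations include the draw of the instance.

### 3.1 Transferable Attacks

Let $\mathrm{Err}(A,B)$ and $\mathrm{Fl}(A,B)$ be the expected fractions of the attacker $A$'s entries that the defender $B$ answers wrongly and flags. Let $\mathrm{Nat}$ be the attacker that forwards independent natural inputs, and put
$$\mathrm{gap}(A,B)=\mathrm{Fl}(A,B)-\mathrm{Fl}(\mathrm{Nat},B).$$

**Definition 1** (Transferable Attack, after GGS). An attacker $A$ is *$(s,\sigma)$-undetectable* if $|\mathrm{gap}(A,B)|\le\sigma$ for all $B$ of size at most $s$. It is a *$(q,s,c,\sigma)$-attack* if, in addition, it sends $q$ inputs and $\mathrm{Err}(A,B)\ge c$ for all such $B$.

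A *test* is a circuit with example access that reads a batch and outputs a bit. Each flag is a test, and a test can be copied to all flags. So undetectability means that no test of size $s$, and no mixture of such tests, has advantage above $\sigma$.

We write $A{\downarrow}k$ for the attacker that runs $A$ and sends $k$ of its entries, chosen without replacement and in random order.

**Definition 2** (Profile). For constant $q$, let $c_{\mathbb L}(q)$ be the supremum of those $c$ with the following property. For every polynomial $s$ and constant $\sigma>0$, the task $\mathbb L$ has a polynomial-size $(q,s,c,\sigma)$-attack for all large $n$.

For $\rho>1$, the task is *$(c,\rho)$-attackable* if there is a polynomial $s_0$ such that every polynomially bounded $s\ge s_0$ admits a $(1,s,c,\mathsf{negl})$-attack of size $s^\rho$ for all large $n$.

**Lemma 3.** *For every task, $c_{\mathbb L}(q)$ is nonincreasing and $q\,c_{\mathbb L}(q)$ is nondecreasing.*

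*Proof.* Let $A$ send $q+1$ inputs, and let $B$ be a defender against $A{\downarrow}q$. Answer each entry of $A$ by running $B$ on a random ordered $q$-element sub-batch containing it. This has error exactly $\mathrm{Err}(A{\downarrow}q,B)$ and polynomial size.

For the second claim, append a natural input to an attack with $q$ entries. A defender can simulate that input, so the expected number of errors does not fall.

Both operations map natural batches to natural batches, so both preserve undetectability. ∎

### 3.2 Answer Classes

**Definition 4** (Answer Class). An *answer class* assigns to each input $x$ a family $\mathcal C_x$ that contains $V_h(x)$ for every instance of the task. It has *dimension* $d\ge1$ if every $\mathcal C_x$ has VC dimension at most $d$.

The class is *tractable* if, for every constant $m$, a polynomial-size circuit solves the following problem. Given $x$ and two lists of at most $m$ answers, decide whether some $V\in\mathcal C_x$ contains the first list and avoids the second.

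For two lists of $M$ answers, define
$$\mathrm{disc}_x(\mathbf y,\mathbf y')=\max_{V\in\mathcal C_x\cup\{\emptyset\}}\frac1M\sum_{i=1}^M\big(\mathbf 1[y_i\in V]-\mathbf 1[y'_i\in V]\big)\in[0,1].$$

Let $u_M$ be the supremum of its expectation, over $x$ and over distributions from which all $2M$ answers are drawn independently. Let $\tau_M$ be a circuit size that suffices to compare $\mathrm{disc}$ with any fixed threshold.

**Fact 5.**

1. *For an absolute constant $\kappa$, we have $u_M\le\kappa\sqrt{d/M}$. If the class is tractable and $M$ is constant, then $\tau_M$ is polynomial.*
2. *If $\mathcal C_x$ consists of all sets of at most $k$ answers, then $u_M\le\sqrt{2k/M}$ and $\tau_M=\mathsf{poly}(M,\ell)$.*

*Proof.* Over a class of VC dimension $d$, the expected largest deviation between the probability of a set and its frequency in $M$ independent samples is $O(\sqrt{d/M})$ (Vershynin, 2018, Theorem 8.3.23). Apply this to both lists. To compute $\mathrm{disc}$, try all $4^M$ membership patterns.

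In item 2, $\mathrm{disc}$ is the sum of the $k$ largest positive coordinates of the difference of the two frequency vectors. This is at most $\sqrt k$ times the Euclidean norm of the difference, whose expected square is at most $2/M$. ∎

## 4 Classification: Transferable Attacks Can Be Reused

The first two results hold at a fixed $n$, for any task and answer class. Fix $q$, $M$ and $s\ge q\ell$, and set
$$Q=qM,\qquad s'=4Ms+\tau_M.$$

**Lemma 6** (Subsampling). *Let $A$ send $Q$ inputs and be $(s',\sigma)$-undetectable. Suppose that every defender of size $s'$ has error at least $c$ on $A{\downarrow}1$. Then $A{\downarrow}q$ is a $(q,\,s,\,c-u_M-\sigma,\,\sigma)$-attack.*

*Proof.* A test of size $s$ on $A{\downarrow}q$ is a mixture of tests of size at most $s+Q\ell\le s'$ on $A$. This gives undetectability.

For transferability, fix a defender $B$ of size $s$. For a tuple $Z$ of $q-1$ inputs and a position $\pi\in[q]$, let $B_\pi(x,Z)$ be the answer that $B$ gives to $x$ when $x$ is inserted into $Z$ at position $\pi$. Consider the following test on $Q$ inputs.

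1. Permute the inputs at random. Call the first one $x$, and form $M$ disjoint $(q-1)$-tuples $Z_1,\dots,Z_M$ from the next $M(q-1)$.
2. Draw $M$ tuples $Z'_1,\dots,Z'_M$ of $q-1$ fresh natural inputs each, and a uniform $\pi\in[q]$.
3. Compute $y_i=B_\pi(x,Z_i)$ and $y'_i=B_\pi(x,Z'_i)$, with fresh coins and examples in every run.
4. Draw a uniform $k\in[M]$, and accept if $\mathrm{disc}_x(\mathbf y,\mathbf y')\ge k/M$.

Once the permutation, $\pi$ and $k$ are fixed, the test has size at most $2Q\ell+2Ms+\tau_M\le s'$. Since $\mathrm{disc}$ is a multiple of $1/M$, the test accepts with probability $\mathbb E[\mathrm{disc}_x(\mathbf y,\mathbf y')]$.

On a natural batch, the $2M$ answers are independent and identically distributed given the instance, $x$ and $\pi$. So the test accepts with probability at most $u_M$. By undetectability, on the batch of $A$ we have
$$\mathbb E[\mathrm{disc}_x(\mathbf y,\mathbf y')]\le u_M+\sigma.\tag{1}$$

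On the batch of $A$, inserting $x$ into $Z_i$ gives a batch distributed as $A{\downarrow}q$, independently of $\pi$. Hence
$$\Pr[y_i\in V_h(x)]=1-\mathrm{Err}(A{\downarrow}q,B).$$

The answer $y'_i$ is computed from $x$ and natural examples alone, by a mixture of circuits of size at most $2s$. Since $x$ is distributed as $A{\downarrow}1$,
$$\Pr[y'_i\in V_h(x)]\le1-c.$$

The set $V_h(x)$ belongs to $\mathcal C_x$. Therefore
$$\mathbb E[\mathrm{disc}_x(\mathbf y,\mathbf y')]\ge c-\mathrm{Err}(A{\downarrow}q,B),$$
and (1) completes the proof. ∎

**Theorem 7** (Reuse). *For $j\in[Q]$, let $A_j$ be a $(1,s_j,c,\sigma)$-attack of size $a_j$, where*
$$s_j\ge s'+Q\ell+\sum_{i<j}a_i.$$
*Then there is a $(q,\,s,\,c-u_M-Q\sigma,\,Q\sigma)$-attack of size $\sum_ja_j+\mathsf{poly}(Q,\ell)$.*

*Proof.* Let $A$ run $A_1,\dots,A_Q$ with independent coins and examples. Let $H_j$ consist of the outputs of $A_1,\dots,A_j$, followed by $Q-j$ natural inputs.

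A test of size $s'$ between $H_{j-1}$ and $H_j$ gives a test against $A_j$, which runs $A_1,\dots,A_{j-1}$ and draws the natural inputs itself. That test has size at most $s_j$, so its advantage is at most $\sigma$. Thus $A$ is $(s',Q\sigma)$-undetectable.

The attacker $A{\downarrow}1$ is the uniform mixture of the $A_j$, so every defender of size $s'$ has error at least $c$ on it. Apply Lemma 6. ∎

**Corollary 8** (Constant Profile). *Let $\mathbb L$ have a tractable answer class of constant dimension $d$.*

1. *For every $q$, we have $c_{\mathbb L}(q)=c_{\mathbb L}(1)$.*
2. *Suppose that $\mathbb L$ is $(c,\rho)$-attackable, and fix constants $q$ and $\gamma>0$. For every sufficiently large polynomial $s$ there is a $(q,s,c-\gamma,\mathsf{negl})$-attack of size $O(s^{\rho^Q})$, where $Q=q\lceil4\kappa^2d/\gamma^2\rceil$. For classification, $Q=q\lceil8/\gamma^2\rceil$ suffices.*

*Proof.* By Fact 5, a constant $M$ gives $u_M\le\gamma/2$ with $\tau_M$ polynomial.

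For item 1, take $c<c_{\mathbb L}(1)$ and choose $A_1,\dots,A_Q$ in order, each with indistinguishability $\min(\sigma,\gamma/2)/Q$. As $Q$ is constant, all sizes are polynomial. Theorem 7 gives a $(q,s,c-\gamma,\sigma)$-attack, so $c_{\mathbb L}(q)\ge c_{\mathbb L}(1)$. Lemma 3 gives the reverse inequality.

For item 2, take $s_1=s'+Q\ell=O(s)$ and $s_{j+1}=s_j+s_j^\rho$. Then $\sum_ja_j\le s_{Q+1}=O(s^{\rho^Q})$. ∎

## 5 Generation: Every Admissible Profile Occurs

### 5.1 A Sequence of Secrets

All our constructions use the following standard form of non-uniform pseudorandomness (compare Goldreich and Krawczyk, 1992). Appendix A contains a proof.

**Lemma 9.** *Let $\lambda\ge n$ be a polynomial. For all large $n$ and all $n\le T\le2^{\log^3n}$, there is a function $G:\{0,1\}^\lambda\to\{0,1\}^\lambda$ of circuit size $O(T\lambda^2)$ with the following property. For uniform $\omega$, circuits of size $T$ distinguish $(\omega,G(\omega))$ from uniform with advantage at most $2^{-\lambda/4}$.*

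Fix a constant $b>1$ and a large polynomial $g$. Put
$$L=\lfloor\log_b\log n\rfloor,\qquad T_j=g^{b^j}.$$
For $j\le L$, let $G_j$ be given by Lemma 9 with $T=5T_j$. For $g$ large enough, $G_j$ has size at most $gT_j$.

An instance has uniform seeds $\omega=(\omega_1,\dots,\omega_L)$. The *secret of level $j$* is $w_j=G_j(\omega_j)$. Let $\mathbb F=\mathrm{GF}(2^n)$. A natural input is $(\omega,z)$ with $z$ uniform in $\mathbb F^2$. A *line* is a set $\{(u,\alpha u+\alpha'):u\in\mathbb F\}$, encoded by $(\alpha,\alpha')$.

Each construction declares certain inputs $(\omega,z)$ *special*, and these have exponentially small natural probability. All other inputs, including those carrying the wrong seeds, are *ordinary* and share a fixed valid answer $y_0$. Ordinary examples are labeled $y_0$, and special ones carry a valid answer determined by the secrets.

Thus the constant model $y_0$ learns the task. Up to negligible error, the example oracle of a polynomial-size party can be simulated from $\omega$. We take $g$ large enough to evaluate $h$ and run the experiments, attackers and defenders described below, once the secrets they use are given.

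**Hiding.** A polynomial-size party is *below level $j$* if its size is at most $T_j$. Consider an experiment that runs such a party at most four times and uses at most $g$ further gates, given the seeds and secrets. Its *ideal version* simulates the example oracle and replaces all secrets of level at least $j$ by independent uniform strings.

Every event computed by the experiment has the same probability in both versions, up to a negligible term. To see this, first replace the oracle. Then replace the secrets one at a time, hard-wiring the other seeds and secrets. Each step is covered by Lemma 9, because $4T_j+g\le5T_j$.

### 5.2 The Characterization

**Theorem 10** (Profiles). *A sequence $p:\mathbb N\to[0,1]$ is the profile of a learnable task if and only if $p(q)$ is nonincreasing and $q\,p(q)$ is nondecreasing. Moreover, the task can be chosen so that, for each $q$, one polynomial-size defender $B$ satisfies*
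$$\mathrm{Err}(A,B)\le p(q)+\mathrm{gap}(A,B)+\mathsf{negl}$$
*against attackers $A$ of any size.*

*Proof.* Lemma 3 gives necessity. For sufficiency, take $b=2$.

**The task.** The secret $w_j$ encodes $n$ lines $\Lambda_{j,1},\dots,\Lambda_{j,n}$. The input $(\omega,z)$ is special, of *level* $j$ and *type* $t$, if $z$ lies on $\Lambda_{j,t}$ and on none of the other $nL-1$ lines.

Answers are lists of $n$ inputs. A list *resolves* a special input $x$ of level $j$ and type $t$ if it contains either

- a special input of level at least $j$ and of another type, or
- $t$ distinct special inputs, other than $x$, of level at least $j$ and of type $t$.

Such a list always exists, since all but $nL$ points on the line of $x$ are special.

The instance also marks each pair $(j,t)$ as *live*, independently with probability $p(t)$. For a special input whose pair is live, the valid answers are the resolving lists. For every other input, all answers are valid. Special examples are labeled with their first resolving list, so examples reveal nothing about the marks.

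**The attack.** Given a polynomial $s$, choose a constant $j$ with $T_j\ge s$. The attacker reads $\omega$ from one example and sends a random point from each of
$$\Lambda_{j,q},\ \Lambda_{j+1,q},\ \dots,\ \Lambda_{j+q-1,q}.$$
It has polynomial size, and a defender of size $s$ is below level $j$.

In the ideal experiment the $q$ points are independent and uniform, so the batch is natural. This gives undetectability with negligible advantage.

Except with negligible probability, all $q$ entries are special. They cannot resolve one another, since each has type $q$ and only $q-1$ companions. Given the defender's view, a point outside the batch lies on any given line of level at least $j$ with probability at most $2^{-n}$. So the defender resolves an entry only with negligible probability, and its error is at least $p(q)-\mathsf{negl}$.

**The defender.** Let $B$ answer every entry with the whole batch, padded by repetition. It flags all entries if two of them are equal, and none otherwise.

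Suppose that the entries are distinct. Call a special entry *exposed* if the batch does not resolve it. All exposed entries have the same type $t$, because of two special entries with different types, one of least level is resolved. There are at most $t$ exposed entries, since otherwise one of least level would again be resolved.

The marks are independent of the seeds and the batch. Hence the expected number of errors is at most $p(t)\min(q,t)$. This is at most $q\,p(q)$, by the first monotonicity condition if $t\ge q$ and by the second if $t\le q$.

Therefore $\mathrm{Err}(A,B)\le p(q)+\mathrm{Fl}(A,B)$, and natural batches are flagged with negligible probability. Together with the attack, this shows that the profile is $p$. ∎

In this task, the lists that resolve $x$ are determined by the seeds written in $x$. So $\mathcal C_x$ needs only two sets, namely all answers and the resolving ones. The dimension is 1, which shows that tractability cannot be removed from Corollary 8.

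## 6 Classification and Generation: The Cost of Reuse Is Optimal

**Theorem 11** (Cost of Reuse). *Fix $\rho>1$. The following hold for all sufficiently large polynomials $s$ and all large $n$.*

1. *There is a learnable, $(0.49,\rho)$-attackable binary classification task such that, for $32\le q\le n$, every polynomial-size $(q,s,0.4,0.1)$-attack has size greater than $s^{\rho^{q/32}}$.*
2. *Let $2\le q\le n$, and let $128\le d\le n$ be a power of two. There is a learnable, $(0.98,\rho)$-attackable task with answer space $[d]$ on which every polynomial-size $(q,s,0.8,0.1)$-attack has size greater than $s^{\rho^{qd/1536}}$.*

The class of all subsets of $[d]$ is tractable and has dimension $d$, so these bounds match Corollary 8 for fixed small $\gamma$. If $q$ or $d$ tends to infinity, they exclude polynomial-size attacks altogether.

*Proof.* Use Section 5.1 with $b=\sqrt\rho$. Given a polynomially bounded $s>T_2$, let $j$ be least with $T_j\ge s$. Then
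$$T_j<s^b,\qquad T_{j-2}<s^{1/b},\qquad T_{j+W}\ge s^{\rho^{W/2}}\quad\text{for all }W\ge0.$$

Once $s$ exceeds a fixed polynomial, an attacker that computes $w_j$ has size at most $2gs^b\le s^\rho$. A defender that computes $w_1,\dots,w_{j-2}$ has size at most $Lgs^{1/b}+g\le s$. Both read $\omega$ from one example. In each item it suffices to give such a defender against all attackers below level $j+W$, for a suitable $W$.

**Item 1.** The secret $w_i$ encodes a line $\Lambda_i$ and a bit $e_i$. An input $(\omega,z)$ is special if $z$ lies on exactly one $\Lambda_i$, and its label is then $e_i$. Ordinary inputs have label 0.

In the ideal experiment, a random point of $\Lambda_j$ is uniform and independent of $e_j$. So the task is $(0.49,\rho)$-attackable.

Put $W=\lfloor q/8\rfloor-1\ge q/16$. The defender answers as if only the levels up to $j-2$ existed. It flags the batch if the points of some three entries are collinear. This has negligible probability on a natural batch.

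The defender can err only on lines of level at least $j-1$. By hiding, an attacker below level $j+W$ hits a line of level at least $j+W$ with negligible probability. Otherwise, an unflagged batch has at most $2(W+1)\le q/4$ errors. Thus
$$\mathrm{Err}\le\tfrac14+\mathrm{gap}+\mathsf{negl},$$
which is below $0.4$ when the gap is at most $0.1$.

**Item 2.** Let $m$ be the largest power of two not exceeding $\max(1,q/3)$. Put $W=md/128\ge qd/768$. Two disjoint blocks of bits of a point $z$ define its *bucket* $\beta(z)\in[m]$ and its *hint* $\eta(z)\in[d]$.

The secret $w_i$ encodes a point $z_i$ and an answer $e_i\in[d]$. The input $(\omega,z_i)$ is special if no other level has the same point. Its valid answers are
$$\{e_i\}\cup\{\eta(z_k):\ i<k\le\min(i+W,L),\ \beta(z_k)=\beta(z_i)\}.$$
For ordinary inputs all answers are valid.

In the ideal experiment $z_j$ is uniform, and an answer computed from it is valid with probability at most
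$$\frac{1+W/m}{d}+\mathsf{negl}\le\frac1{64}+\mathsf{negl}.$$
So the task is $(0.98,\rho)$-attackable.

The defender flags the batch if two entries are equal. It pairs up as many entries as possible within each bucket. This gives at least $q/3$ pairs: one if $q=2$, and at least $(q-m)/2$ otherwise. It answers $(\omega,z_i)$ with $e_i$ when $i\le j-2$. It answers every other paired entry with the hint of its partner.

By hiding, we may assume that the attacker sends no special input of level at least $j+W$. Consider a pair in an unflagged batch. If one member is ordinary or has level at most $j-2$, that member is answered correctly. Otherwise the two have distinct levels in $[j-1,j+W-1]$, and the hint of the higher is valid for the lower. Thus
$$\mathrm{Err}\le\tfrac23+\mathrm{gap}+\mathsf{negl},$$
which is below $0.8$ when the gap is at most $0.1$. ∎

The loss in Lemma 6 is also optimal.

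**Proposition 12.** *Let $q\ge2$ and $k\ge1$ be powers of two, and let $Q\ge qk$ be polynomially bounded. There are a task with $k$ valid answers per input and a polynomial-size defender $B$ with the following property. For every polynomial $s$, some polynomial-size, $(s,\mathsf{negl})$-undetectable attacker $A$ sends $Q$ inputs, all defenders of size $s$ have error at least $\frac12-\mathsf{negl}$ on $A{\downarrow}1$, and*
$$\mathrm{Err}(A{\downarrow}q,B)\le\tfrac12-\Omega\big(\sqrt{qk/Q}\big).$$

*Proof.* Answers lie in $[k]\times\{0,1\}$. Disjoint blocks of bits of a point define a bucket in $[q]$, a name in $[k]$ and a vote in $\{0,1\}$. Each secret encodes $Q$ points and $Qk$ tie-breaking bits. Points that occur once among all the secrets are special.

For a special point and a name $a$, let $v$ be the majority vote of the *other* points of its level that share its bucket and have name $a$. The valid answers are these $k$ pairs $(a,v)$. For ordinary inputs they are the pairs $(a,0)$.

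The attacker sends all points of a level $j$ with $T_j\ge s$. In the ideal experiment the batch is natural. Given one entry alone, each answer is valid with probability $\frac12$.

The defender $B$ answers an entry with the name and vote of the first companion in the same bucket, or with $y_0$ if there is none. Such a companion exists with probability $1-(1-1/q)^{q-1}\ge\frac12$. Given that it exists, the number $N$ of other voters in its election has mean at most $Q/(qk)$.

A voter agrees with the majority of $N+1$ fair votes with probability $\frac12+\Omega((N+1)^{-1/2})$. Without a companion, the answer is valid with probability $\frac12$. Jensen's inequality gives the bound, and hiding transfers it to the real experiment. ∎

## 7 Classification: Only Unbounded Batches Help a Defense

A *$(q,c,\sigma)$-defense* is a polynomial-size defender for batches of size $q$ with the following guarantee. For every polynomial $a$ and all large $n$, every attacker of size $a$ has $\mathrm{Err}<c$ or $|\mathrm{gap}|>\sigma$. Taking the attacker $\mathrm{Nat}$ shows that its natural error is below $c$.

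This defender may compute flags from the whole batch, whereas the ADs and AADs of GGS flag entries separately. As in GGS, the guarantee holds *with frequency $\varphi$* if "all large $n$" is replaced by a set of upper density at least $\varphi$.

The following auxiliary lemma combines the min-max argument of GGS with the sampling argument of Adleman (1978).

**Lemma 13.** *Fix constants $c,\sigma,\gamma>0$, let $n$ be large, and let $s,a\ge\ell$. Suppose that there is no $(1,s,c,\sigma)$-attack of size $as^2$. Then some defender of size $O(\ell s)$ has $\mathrm{Err}<c+3\gamma$ or $\mathrm{gap}>\gamma\sigma$ against every attacker of size $a$.*

*Proof.* Let attackers of size $a$ play against defenders of size $s$, whose flags may also be negated. The attacker's payoff is $\mathrm{Err}-\mathrm{gap}/\sigma$, which has constant range.

In such a game with $N$ columns, a uniform mixture of $O(\gamma^{-2}\log N)$ rows is within $\gamma$ of optimal (Lipton and Young, 1994). If the value were at least $c+\gamma$, a mixture of $O(s\log s)$ attackers would achieve $\mathrm{Err}-|\mathrm{gap}|/\sigma\ge c$ against every defender. This is an excluded attack. So some distribution $\nu$ over defenders holds every attacker below $c+\gamma$.

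Draw $O(\ell)$ defenders from $\nu$, and fix an instance. For each input, compare their average payoff on that input with its expectation under $\nu$. There are at most $2^\ell$ inputs, so by Hoeffding's inequality the largest excess has expectation at most $\gamma$.

Fix a draw for which this holds on average over the instance. Its uniform mixture holds every attacker below $c+2\gamma$, which proves the claim. ∎

**Theorem 14** (Batches and Defenses). *Let $\gamma>0$ be a constant.*

1. *Suppose that a task has a tractable answer class of constant dimension and a $(q,c,\sigma)$-defense, for positive constants $q,c,\sigma$. Then it has a $(1,c+\gamma,\sigma')$-defense with positive frequency, for some constant $\sigma'>0$.*
2. *The classification task of Theorem 11 has a $(q,\gamma,\gamma/2)$-defense whenever $q\to\infty$ and $q\le n$. At batch size 1, no polynomial-size AD or AAD has robustness $0.49$ and inverse-polynomial distinguishability against all polynomial-size attackers.*
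3. *The generative task with profile $1/q$ has a $(q,1/q+\gamma,\gamma/2)$-defense for every constant $q$. The same impossibility holds for it, with robustness $0.99$.*

*Proof.* **Item 1.** Put $\gamma'=\gamma/4$. Choose a constant $M$ with $u_M\le\gamma'/2$, and let $Q=qM$ and $\sigma_0=\min(\sigma,\gamma'/2)/Q$. Let the polynomial $s\ge q\ell$ bound the size of the given defense.

Let $E(K,K')$ be the set of $n$ at which there is no $(1,n^K,c+\gamma',\sigma_0)$-attack of size $n^{K'}$. We claim that, for some $K$, every $E(K,K')$ has upper density at least $1/Q$.

Suppose not. Choose $K_1$ with $n^{K_1}\ge s'+Q\ell$. For $j=1,\dots,Q$, choose $K'_j$ so that $E(K_j,K'_j)$ has upper density below $1/Q$, and set $K_{j+1}=\max(K_j,K'_j)+1$. Infinitely many $n$ lie outside all $Q$ sets. At these $n$, Theorem 7 gives a polynomial-size $(q,s,c,\sigma)$-attack, which contradicts the defense.

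Fix $K$ as claimed. Increasing it only enlarges the sets, so assume $n^K\ge\ell$. At each $n$, apply Lemma 13 with constants $c+\gamma',\sigma_0,\gamma'$, defender size $n^K$, and the largest $a\le2^n$ for which its hypothesis holds. Use any defender if there is no such $a$.

The resulting family has fixed polynomial size. For any polynomial $a$, it withstands attackers of size $a$ at all large $n\in E(K,K')$, provided $n^{K'}\ge an^{2K}$. This proves item 1 with $\sigma'=\gamma'\sigma_0$ and frequency $1/Q$.

**The batch defenses.** For item 2, answer 0 and flag batches with three collinear entries. Attackers of a given polynomial size are below some constant level $J$. As in Theorem 11,
$$\mathrm{Err}\le2J/q+\mathrm{gap}+\mathsf{negl}.$$
For item 3, use the defender of Theorem 10.

**No AD or AAD.** Such a defense trains, publishes a model, and flags with a rule $R$ that is deterministic once its private string is fixed. Its size bounds training, answering and flagging. Against each attacker it must have either error below the robustness parameter, or $\mathbb E|\Delta|$ at least the distinguishability parameter. Here $\Delta$ is the difference of flag rates conditioned on the instance and the outcome of training.

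Choose a constant level $j$ such that the defense is below it. The attacker ignores the published model and sends a random point of $\Lambda_j$ in item 2, or of $\Lambda_{j,1}$ in item 3. We have shown that the error is at least $\frac12-\mathsf{negl}$ or $1-\mathsf{negl}$, respectively.

Let $x,x'$ be independent runs of this attack, and let $\tilde x,\tilde x'$ be natural inputs. Then
$$\mathbb E[\Delta^2]=\mathbb E\big[(R(x)-R(\tilde x))(R(x')-R(\tilde x'))\big].$$
Hiding applies to the right side. In the ideal experiment, two random points of a random line are within statistical distance $2^{-n}$ of independent uniform points. So $\mathbb E[\Delta^2]$ is negligible, and so is $\mathbb E|\Delta|$. ∎

## AI Disclosure

This paper, including its proofs, was written by an AI system.

## References

- L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.
- M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.
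- R. Canetti, O. Goldreich, S. Goldwasser and S. Micali. Resettable zero-knowledge. *STOC*, 2000.
- J. Chen, Y. Guo, X. Wu, T. Li, Q. Lao, Y. Liang and S. Jha. Towards adversarial robustness via transductive learning. arXiv:2106.08387, 2021.
- G. Gluch, S. Goldwasser and A. Struss. Does more compute make every adversarial attack transferable? arXiv:2504.20310, 2025.
- G. Gluch, B. Turan, S. G. Nagarajan and S. Pokutta. The good, the bad and the ugly: Meta-analysis of watermarks, transferable attacks and adversarial defenses. arXiv:2410.08864, 2024.
- O. Goldreich and H. Krawczyk. Sparse pseudorandom distributions. *Random Structures & Algorithms*, 1992.
- O. Goldreich and M. Sudan. Computational indistinguishability: A sample hierarchy. *Journal of Computer and System Sciences*, 1999.
- S. Goldwasser, A. T. Kalai, Y. T. Kalai and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
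- R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
- C. Marcussen, A. Putterman and S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. *CCC*, 2025.
- R. Pass and H. Wee. Constant-round non-malleable commitments from sub-exponential one-way functions. *EUROCRYPT*, 2010.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proof of Lemma 9

We use the following tail bound (Bellare and Rompel, 1994). If $X$ is a sum of $N$ variables in $[0,1]$ that are $k$-wise independent, with $k\ge4$ even, then for every $\theta>0$,
$$\Pr\big[|X-\mathbb EX|\ge\theta\big]\le2\,(Nk/\theta^2)^{k/2}.$$

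Choose an even $k\in[T,T+2]$, and let $G$ be a uniformly random polynomial of degree below $k$ over $\mathrm{GF}(2^\lambda)$. Horner's rule evaluates $G$ in size $O(T\lambda^2)$.

Fix a deterministic circuit $C$. The $2^\lambda$ variables $C(\omega,G(\omega))$ are $k$-wise independent. The expectation of their average is the acceptance probability of $C$ on uniform input. Taking $\theta=2^{3\lambda/4}$, the probability that $C$ has advantage above $2^{-\lambda/4}$ is at most
$$2\,(k\,2^{-\lambda/2})^{k/2}\le2\cdot2^{-\lambda T/8}.$$

There are $2^{O(T\log(T+\lambda))}=2^{o(\lambda T)}$ circuits of size $T$. By a union bound, some $G$ fools all of them. It fools randomized circuits as well, by averaging over their coins. ∎
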